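# Paying Once for the Learning Rate: Optimal Transfer across Training Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates found on short runs are routinely reused when training is extended. The guarantee for the recent WSqD schedule justifies this on a bounded domain of known size. Without such knowledge, the best known methods need a logarithmic factor more compute than tuned stochastic gradient descent (SGD), and at any single horizon this factor is unavoidable in the worst case. We show that this cost does not recur as training continues. We construct one horizon-free schedule whose last iterate matches the oracle-tuned guarantee after an *additive* delay. The delay is an explicit integral of the objective's loss-versus-norm curve, and we prove a matching lower bound for every such curve. Consequently, on every convex Lipschitz objective that is bounded below, the compute overhead is constant on average over horizons. It is constant at all large horizons when a minimizer exists or the loss follows a power law of unknown exponent. In the latter case, WSqD with any fixed scale can be polynomially slower.

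**Keywords:** learning rate transfer; continued training; parameter-free optimization; stochastic convex optimization; instance-dependent complexity

## 1 Introduction

Training budgets are often revised after training has begun, sometimes more than once. A fresh learning rate sweep at every new horizon would cost more than the extension itself, so the learning rate is taken from shorter runs and extrapolated. This works well empirically (Shen et al., 2024; Bjorck et al., 2024; Ma and Chen, 2026). Yet even for convex objectives, it is unclear how much a short run reveals about the right learning rate for a long one. We study the following question:

> *As training is extended, how much does it cost to keep up with an oracle that tunes the learning rate separately for each horizon?*

### 1.1 Prior approaches

The WSqD schedule of Ma and Chen (2026) follows the base $c_0/\sqrt{t+T_0}$ and decays linearly during the last $\alpha T$ steps. With gradients bounded by $G$ on a domain of size $R$, its last iterate has error $O\big((R^2/c_0+c_0G^2)\log(1/\alpha)/\sqrt T\big)$. The best scale, $c_0=R/G$, is the same for all $T$.

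This conclusion relies on the domain being fixed. Without constraints, SGD tuned for horizon $T$ guarantees
$$
\mathbb E f(w_T)\le \inf_u\Big\{f(u)+O\big(G\|u\|/\sqrt T\big)\Big\}, \tag{1}
$$
and the best comparator $u$ moves outward as $T$ grows. For the cross-entropy loss it may escape to infinity. The appropriate $c_0$ then drifts at an unknown rate.

Parameter-free methods compete with all comparators at once. Starting from a small radius $\varepsilon$, they guarantee
$$
\mathbb E f(w_T)\le f(u)+O\Big(GR\sqrt{\log(eR/\varepsilon)/T}\Big),\qquad R=\max\{\|u\|,\varepsilon\} \tag{2}
$$
(McMahan and Orabona, 2014). Carmon and Hinder (2024) proved that this logarithm, the *price of adaptivity*, is necessary in the worst case. Compared with (1), the bound (2) multiplies the budget by $\log(eR/\varepsilon)$ at every horizon.

### 1.2 This paper

We determine what this price is for each loss-versus-norm curve. Define the *profile* of $f$ and its *slope* by
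$$
\varphi(r)=\min_{\|w\|\le r}f(w),\qquad s(r)=-\varphi'_+(r).
$$
A tuned method reaches the loss $\varphi(R)+\lambda R$ in $O(G^2/\lambda^2)$ steps. We show that an untuned, horizon-free method does so in $O(G^2N(\lambda,R))$ steps, where
$$
N(\lambda,R)=\max\bigg\{\frac1{\lambda^2},\ \int_\varepsilon^R\frac{\mathbf 1\{s(r)>\lambda\}}{s(r)^2}\,\frac{dr}{r}\bigg\}. \tag{3}
$$
Each doubling of the radius is charged once, at the cost $G^2/s(r)^2$ of detecting the slope there. The bound (2) instead charges $G^2/\lambda^2$ for every doubling.

Our schedule runs in stages. A stage takes $n$ steps in the ball of radius $r$, with learning rate of order $r/(G\sqrt n)$, and uses its gradients to test whether a larger ball would help. Away from the boundary values $n=1$ and $r=\varepsilon$, the next stage uses
$$
(r,n)\ \longmapsto\ \begin{cases}(4r,\ n/2)&\text{if the test passes},\\ (r/2,\ 4n)&\text{if it fails}.\end{cases}
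$$
The product $rn$ doubles in both cases. The pair tracks the curve $n\asymp G^2/s(r)^2$, along which both coordinates are nondecreasing by convexity. As a function of the horizon, the best radius can jump arbitrarily far. As a function of $rn$, it can at most double per stage. One constant-confidence test per stage therefore suffices.

We prove the following results.

- *An additive cost of tuning.* The schedule attains (3) at its last iterate, in general Bregman geometry, with no bounded domain and no minimizer (Theorem 1).
- *Amortization across horizons.* The logarithm that (2) pays at each horizon bounds our excess overhead *summed over all horizons* on a logarithmic time scale (Corollary 1).
- *Optimality for every profile.* No algorithm improves on the integral in (3), even if it knows the profile except for where it stops decreasing (Theorem 2).
- *WSqD without a domain.* With our scale in place of $c_0$ and with weight decay, WSqD needs neither projection nor tuning, and keeps its $\log(1/\alpha)$ dependence (Theorem 3).

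**Comparison with the price of adaptivity.** Carmon and Hinder (2024) choose their hard instance after fixing the horizon. In continued training the objective stays the same while the horizon grows. Our results show that a single objective can be hard at only a small share of horizons.

## 2 Theoretical analysis

### 2.1 Problem setup and assumptions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $B$ and dual norm $\|\cdot\|_*$. We write $x\wedge y=\min\{x,y\}$.

**Assumption 1 (Objective and oracle).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $f^*=\inf f>-\infty$. A query at $w$ uses fresh randomness and returns $\hat g$ with $\mathbb E\hat g\in\partial f(w)$ and $\|\hat g\|_*\le G$ almost surely. The bound $G$ is known.

**Assumption 2 (Geometry of the unit ball).** The function $\psi$ is continuously differentiable and $1$-strongly convex on $B$ with respect to $\|\cdot\|$. Its Bregman divergence $D_\psi$ has diameter $R_\psi^2=\sup_{u,v\in B}D_\psi(u,v)$.

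Set $L=R_\psi G$. Antipodal unit vectors give $L^2\ge2G^2$, with equality in the Euclidean case $\psi=\frac12\|\cdot\|_2^2$.

The profile $\varphi$ is convex, nonincreasing and $G$-Lipschitz. Hence $s$ is nonincreasing and right-continuous, with values in $[0,G]$. Fix an initial radius $\varepsilon>0$. For $\lambda>0$, put
$$
R(\lambda)=\inf\{r\ge\varepsilon:s(r)\le\lambda\}\le\varepsilon+\frac{f(0)-f^*}{\lambda},\qquad N(\lambda)=N(\lambda,R(\lambda)),
$$
$$
\Psi(\lambda)=\inf_u\big\{f(u)+\lambda\max\{\|u\|,\varepsilon\}\big\}=\varphi(R(\lambda))+\lambda R(\lambda).
$$
An oracle that picks the best radius and runs linear decay for $T$ steps guarantees $\Psi(4L/\sqrt T)$, by Lemma 2 below. This is our benchmark.

**Base phase.** Fix a threshold $\theta\ge7$. Start with $v_1=0$ and $(r_1,n_1)=(\varepsilon,1)$. Stage $k$ lasts $n_k$ steps. Each step queries $\hat g_t$ at $w_t=r_kv_t$ and sets
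$$
v_{t+1}=\operatorname*{argmin}_{v\in B}\big\{\beta_t\langle\hat g_t,v\rangle+D_\psi(v,v_t)\big\}, \tag{4}
$$
with $\beta_t=R_\psi/(G\sqrt{n_k})$. Summing over the steps of the stage, we say that it *passes* if
$$
Z_k:=-\sum_t\langle\hat g_t,v_t\rangle-\frac12\Big\|\sum_t\hat g_t\Big\|_*\ \ge\ \theta L\sqrt{n_k},
$$
and that it *fails* otherwise. After a pass, set $n_{k+1}=\max\{n_k/2,1\}$. After a failure, set $r_{k+1}=\max\{r_k/2,\varepsilon\}$. In both cases the other parameter is fixed by the invariant
$$
W_k:=r_kn_k=2^{k-1}\varepsilon .
$$
Thus $n_k$ and $r_k/\varepsilon$ always lie in $\{1,2,4,\dots\}$. Let $t_k=n_1+\dots+n_k$ and $K(t)=\min\{k:t_k>t\}$. The *transferred scale* after $t$ steps is
$$
\rho_t=256\,W_{K(t)}/t. \tag{5}
$$
None of this depends on the horizon.

**Cooldown.** To finish at horizon $T\ge2$, fix $\alpha\in(0,1/2]$ and set $T_1=\lfloor(1-\alpha)T\rfloor$ and $T_2=T-T_1$. After step $T_1$, freeze the radius at $\rho=\rho_{T_1}$. Shrink the current iterate radially into $\rho B$ if necessary, and write it as $\rho v_{T_1+1}$. Continue (4) with
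$$
w_t=\rho v_t,\qquad \beta_t=\frac{R_\psi}{G\sqrt{T_2}}\cdot\frac{T+1-t}{T_2}\qquad(T_1<t\le T),
$$
and return $w_T$. If the horizon is later extended, the base phase resumes from step $T_1$.

### 2.2 Convergence theory

The proofs of the results in this section appear in Appendices A–D.

**Theorem 1 (Last-iterate convergence without tuning).** *Suppose Assumptions 1 and 2 hold. Take $\theta=2^{17}/\sqrt\alpha$ and let $C_\alpha=2^{50}/\alpha$. For every $\lambda>0$ and $R\ge\varepsilon$,*
$$
\mathbb E f(w_T)\le\varphi(R)+\lambda R,
$$
*provided that $T\ge\max\{2,\,C_\alpha L^2N(\lambda,R)\}$. In particular, $\mathbb Ef(w_T)\le\Psi(\lambda)$ whenever $T\ge\max\{2,\,C_\alpha L^2N(\lambda)\}$.*

**Remark 1.** Since $N(\lambda,R)\le\lambda^{-2}\log(eR/\varepsilon)$, Theorem 1 contains the worst-case optimal bound (2). Taking $\lambda=L\sqrt{C_\alpha/T}$ instead gives the tuned bound
$$
\mathbb Ef(w_T)\le\varphi(R)+LR\sqrt{C_\alpha/T}\qquad\text{for all }T\ge \max\Big\{2,\ C_\alpha L^2\int_\varepsilon^R\frac{dr}{r\,s(r)^2}\Big\}.
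$$

**Remark 2.** The numerical constants were chosen to keep the proofs short. They are far too large to serve as practical recommendations.

**The price of adaptivity is paid once.** Define
$$
\kappa_T=\inf\Big\{\kappa\ge C_\alpha:\ \mathbb Ef(w_T)\le\Psi\big(L\sqrt{\kappa/T}\big)\Big\}.
$$
Up to a numerical factor, $\kappa_T$ is the compute overhead at horizon $T$ relative to the tuned guarantee. The bound (2) allows a logarithmic overhead at every horizon.

**Corollary 1 (Amortization).** *In the setting of Theorem 1, for every $T\ge2$,*
$$
\sum_{t=2}^T\frac{\kappa_t-C_\alpha}{t}\ \le\ C_\alpha\log\frac{R(L/\sqrt T)}{\varepsilon}. \tag{6}
$$
*Consequently, for every $f$,*
$$
\limsup_{T\to\infty}\frac1{\log T}\sum_{t=2}^T\frac{\kappa_t}t\le\frac32C_\alpha .
$$

**Optimality for every profile.** An algorithm designed for one function can simply output a good point, so a lower bound must involve a family of functions. Given a profile $\varphi$, let $\mathcal C(\varphi)$ consist of the problems on $\mathbb R$ that satisfy Assumption 1 and whose profile, for some $b\ge\varepsilon$, equals $\varphi$ on $[0,b]$ and is constant on $[64b,\infty)$.

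**Theorem 2 (Lower bound).** *Let $\varphi$ be any profile, with associated $s$ and $N$. Let $0<\lambda\le G/4$ satisfy $s(\varepsilon)>2\lambda$. Consider any randomized algorithm that makes at most $T$ adaptive queries and may depend on $\varphi,\lambda,\varepsilon,G$ and $T$. If its output satisfies $\mathbb E\tilde f(\hat w)\le\Psi_{\tilde f}(\lambda)$ on every problem $\tilde f\in\mathcal C(\varphi)$, then*
$$
T\ge G^2N(2\lambda)/96 .
$$

Every $\tilde f\in\mathcal C(\varphi)$ has $N_{\tilde f}(\lambda)\le(1+\log64)N(\lambda)$. For every profile, the complexity of this class therefore lies between $\Omega(G^2N(2\lambda))$ and $O(G^2N(\lambda))$. In the Euclidean case, one schedule attains the upper bound for all profiles, accuracies and dimensions.

**WSqD without a bounded domain.** The constant in Theorem 1 grows like $1/\alpha$. For short cooldowns, we can use the base phase as a pilot that sets the scale of a WSqD run. In the Euclidean case, run the base phase with $\theta=7$ on its own queries. Alongside it, set $x_t=0$ for $t\le8$, and for $t\ge8$ let
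$$
x_{t+1}=(1-4\zeta_t^2)\,x_t-\frac{\rho_{t\wedge T_1}}{G}\,\zeta_t\,\hat g(x_t),\qquad
\zeta_t=\begin{cases}t^{-1/2},&t\le T_1,\\[2pt] T_1^{-1/2}\,\dfrac{T+1-t}{T_2},&t>T_1.\end{cases} \tag{7}
$$
The two runs make at most $2T$ queries in total, and $x_t$ is never projected.

**Theorem 3 (WSqD with a transferred scale).** *There is a numerical constant $C$ such that, under Assumption 1 with the Euclidean norm, for all $\alpha\in(0,1/2]$ and $\lambda>0$,*
$$
\mathbb Ef(x_T)-f^*\le C\log(1/\alpha)\,\big(\Psi(\lambda)-f^*\big),
$$
*provided that $T\ge\max\{32,\,CG^2N(\lambda)\}$.*

## 3 Examples

We now evaluate (3) in three cases.

### 3.1 Objectives with a minimizer

Suppose $f$ has a minimizer $w^*$, and let $R^*=\max\{\|w^*\|,\varepsilon\}$. By dominated convergence,
$$
\int_\varepsilon^{R^*}\mathbf 1\{s(r)>\lambda\}\frac{\lambda^2}{s(r)^2}\frac{dr}r\to0\qquad\text{as }\lambda\to0 .
$$
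Hence $N(\lambda)=\lambda^{-2}$ for small $\lambda$, and $\kappa_T=C_\alpha$ for all large $T$. In particular, $\mathbb Ef(w_T)-f^*\le LR^*\sqrt{C_\alpha/T}$ for all large $T$. The sum in (6), taken over all horizons, is at most $C_\alpha\log(R^*/\varepsilon)$.

### 3.2 Power laws with no minimizer

Suppose $\varphi(r)-f^*\asymp r^{-p}$ for large $r$, where $p>0$ is unknown. For example, the logistic loss $f(w)=\int_0^1\log(1+e^{-wx})\,dx$ has $p=1$. For $b>1$, convexity gives
$$
\frac{\varphi(r)-\varphi(br)}{br}\le s(r)\le\frac{2(\varphi(r/2)-f^*)}{r}.
$$
Taking $b$ to be a large constant shows that $s(r)\asymp r^{-p-1}$. It follows that $R(\lambda)\asymp\lambda^{-1/(p+1)}$ and $N(\lambda)=O(\lambda^{-2})$. Thus $\kappa_T$ is bounded, and Theorems 1 and 3 both give the error
$$
O\big(T^{-p/(2p+2)}\big).
$$
The bound (2) gives only $O\big((\log T/T)^{p/(2p+2)}\big)$.

A fixed scale can do much worse. Take $f(w)=(1+w)^{-p}$ for $w\ge0$, extended linearly to the left. Run WSqD from $0$ with exact gradients and any fixed $c_0$. The sequence $y_t=1+w_t$ obeys $y_{t+1}=y_t+p\eta_ty_t^{-p-1}\le(1+pc_0)y_t$. The mean value theorem then gives $y_{t+1}^{p+2}-y_t^{p+2}=O(\eta_t)$. Hence $y_T^{p+2}=O(\sqrt T)$, and the error is $\Omega\big(T^{-p/(2p+4)}\big)$.

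This also clarifies the role of the exponent $-1/2$. The learning rate that optimizes our benchmark is proportional to $R(4L/\sqrt T)/\sqrt T$. It never decays faster than $T^{-1/2}$, and it has exactly this order if and only if a minimizer exists.

### 3.3 A long linear stretch

Let $\varphi(r)=-\sigma\,(r\wedge R)$ with $0<\sigma\le G$ and $R>\varepsilon$. Theorem 2 with $\lambda=\sigma/4$ requires $\Omega(G^2\lambda^{-2}\log(R/\varepsilon))$ queries, which is the logarithm found by Carmon and Hinder (2024). Even here the overhead is temporary, since $\kappa_T=C_\alpha$ for every $T\ge C_\alpha L^2\sigma^{-2}\log(R/\varepsilon)$.

## 4 Related work

**Horizon extension and learning rate transfer.** Shen et al. (2024) and Bjorck et al. (2024) fitted empirical laws for the best learning rate as a function of the token budget. Schaipp et al. (2025) and Ma and Chen (2026) derived transfer rules from convex bounds with a fixed distance parameter. Meterez et al. (2026) studied horizon-free polynomial schedules with averaging, and Wen et al. (2026) analyzed transfer across both width and horizon. Linear decay attains the optimal last-iterate rate for a known horizon (Zamani and Glineur, 2023; Defazio et al., 2023). Predetermined schedules that never use the horizon have optimal rate $\sqrt{\log T/T}$ (Kornowski and Shamir, 2026).

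**Parameter-free optimization.** Bounds of the form (2) come from unconstrained online learning (McMahan and Orabona, 2014). Our splitting $w=rv$ follows Cutkosky and Orabona (2018). Carmon and Hinder (2022) introduced step size certificates computed from the run itself, and obtained high-probability bounds with a doubly logarithmic overhead. Our test is in their spirit, and letting later tests undo earlier errors recalls noisy binary search (Feige et al., 1994). The weight decay in (7) plays the role of the stabilization of Fang et al. (2022).

Two earlier results remove the overhead in other settings. Defazio and Mishchenko (2023) do so asymptotically, with exact gradients and an attained minimum. Lawrence et al. (2025) do so for sample complexity at a fixed confidence level, by solving a norm-regularized empirical risk problem. Our guarantees hold in expectation and count stochastic gradients, so the logarithmic lower bound applies to our setting. To our knowledge, the characterization (3) and the amortized bound (6) are new.

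## 5 Conclusion

For convex Lipschitz objectives, the work spent finding a learning rate never has to be repeated. Its total cost is an integral along the loss-versus-norm curve, and a single horizon-free schedule attains that cost for every curve.

Our analysis assumes a known almost-sure gradient bound, and it competes with the tuned guarantee rather than with the realized loss of a tuned run. We have not tested the schedule empirically. Removing the knowledge of $G$, obtaining practical constants, and treating adaptive optimizers remain open.

## A Convergence analysis (proof of Theorem 1)

For the analysis, let the base phase run forever; this does not change $\rho_t$. Set $a=(4\theta+9)L$. Since $n_k\le W_k/\varepsilon$, we have $t<t_{K(t)}\le2W_{K(t)}/\varepsilon$. Therefore
$$
\rho_t\ge\varepsilon,\qquad\text{and}\qquad t\rho_t\text{ is nondecreasing in }t. \tag{8}
$$

The proof has two parts, both valid for any $\theta\ge7$.

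- **Part I: the scale does not overshoot (Lemma 4).** Beyond the radius where the slope falls below the noise level, tests rarely pass and $r_k$ contracts.
- **Part II: the scale does not lag (Lemma 5).** The time needed to reach a radius is controlled by (3), with an exponential tail.

### A.1 Preliminaries

We use the standard pathwise inequality for the update (4): for all $v\in B$,
$$
\beta_t\langle\hat g_t,v_t-v\rangle\le D_\psi(v,v_t)-D_\psi(v,v_{t+1})+\beta_t^2G^2/2 \tag{9}
$$
(see, e.g., Ma and Chen, 2026, Appendix A.1).

We also use the Azuma–Hoeffding inequality. If $\xi_1,\dots,\xi_n$ are adapted and lie in a fixed interval of length $\ell$, then their sum exceeds the sum of their conditional means by $y$ or more with probability at most $\exp(-2y^2/(n\ell^2))$. The same bound holds for the lower tail.

The first two lemmas are known. They are a weighted form of the argument of Shamir and Zhang (2013); see also Defazio et al. (2023).

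**Lemma 1.** *Let $\eta_1,\dots,\eta_n>0$ and $S_k=\sum_{t=k}^n\eta_t$. Suppose real numbers $y_0,\dots,y_n,e_1,\dots,e_n,D$ satisfy*
$$
\sum_{t=1}^n\eta_t(y_t-y_0)\le D+\sum_{t=1}^ne_t,\qquad\sum_{t=k}^n\eta_t(y_t-y_k)\le\sum_{t=k}^ne_t\quad(1\le k\le n).
$$
*Then $y_n-y_0\le D/S_1+\sum_{t=1}^ne_t/S_{(t+1)\wedge n}$.*

*Proof.* Let $A_k=S_k^{-1}\sum_{t\ge k}\eta_ty_t$. For $k<n$,
$$
A_{k+1}-A_k=\Big(\frac1{S_{k+1}}-\frac1{S_k}\Big)\sum_{t\ge k}\eta_t(y_t-y_k)\le\Big(\frac1{S_{k+1}}-\frac1{S_k}\Big)\sum_{t\ge k}e_t .
$$
Sum over $k$, and use $A_n=y_n$ and $A_1-y_0\le(D+\sum_te_t)/S_1$. ∎

For linear decay, $\eta_t=\eta(n+1-t)/n$, a direct computation gives
$$
S_1\ge\eta n/2,\qquad\eta_t^2/S_{(t+1)\wedge n}\le4\eta/n. \tag{10}
$$

**Lemma 2.** *Conditionally on the first $T_1$ steps, $\mathbb Ef(w_T)\le\varphi(\rho)+4L\rho/\sqrt{T_2}$.*

*Proof.* In (9), take $\rho v$ to be a minimizer of $f$ on $\rho B$, or an earlier cooldown iterate. Take expectations, use convexity, and sum. This gives the hypotheses of Lemma 1 with
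$$
n=T_2,\quad \eta_t=\beta_{T_1+t},\quad y_t=\mathbb Ef(w_{T_1+t})/\rho,\quad y_0=\varphi(\rho)/\rho,\quad D=R_\psi^2,\quad e_t=\eta_t^2G^2/2.
$$
By (10) with $\eta=R_\psi/(G\sqrt n)$, we get $y_n-y_0\le2R_\psi^2/(\eta n)+2\eta G^2=4L/\sqrt n$. ∎

The next lemma shows that the test detects the slope of the profile, whatever the dimension and the starting point.

**Lemma 3.** *Condition on the history before a stage with parameters $(r,n)$.*

*(i) If $s(r/2)\sqrt n\le\theta L$, the stage passes with probability at most $1/64$.*

*(ii) If $s(2r)\ge\sigma$ and $\sigma\sqrt n\ge a$, it fails with probability at most $\exp(-n\sigma^2/(72G^2))$.*

*Proof.* Write $Z$ for the test statistic of the stage.

(i) Let $u$ minimize $f$ on $(r/2)B$, and put $\xi_t=\langle\hat g_t,u/r-v_t\rangle$. Then $|\xi_t|\le3G/2$ and $Z\le\sum_t\xi_t$. By convexity, the conditional mean of $\xi_t$ is at most
$$
\frac{f(u)-f(w_t)}r\le\frac{\varphi(r/2)-\varphi(r)}r\le\frac{s(r/2)}2\le\frac{\theta L}{2\sqrt n}.
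$$
A pass therefore requires an upward deviation of at least $\theta L\sqrt n/2$. This has probability at most $\exp(-\theta^2L^2/(18G^2))\le e^{-49/9}<1/64$.

(ii) Let $u$ minimize $f$ on $2rB$, and put $\xi_t=\langle\hat g_t,v_t-u/r\rangle$. Then $|\xi_t|\le3G$, and the conditional mean of $\xi_t$ is at least $(\varphi(r)-\varphi(2r))/r\ge\sigma$.

Write $A=-\sum_t\langle\hat g_t,v_t\rangle$, $H=\|\sum_t\hat g_t\|_*$ and $\Delta=\frac32L\sqrt n$. Summing (9) and maximizing over $v\in B$ gives $H\le A+\Delta$. Hence
$$
\sum_t\xi_t\le-A+2H\le A+2\Delta,\qquad 2Z=2A-H\ge A-\Delta\ge\sum_t\xi_t-3\Delta .
$$
A failure thus implies $\sum_t\xi_t<(2\theta+\frac92)L\sqrt n=a\sqrt n/2\le n\sigma/2$. This is a downward deviation of at least $n\sigma/2$, and the Azuma–Hoeffding inequality gives the claim. ∎

### A.2 Proof of Part I

**Lemma 4.** *For $t\ge1$, let $R_0=R(\theta L/\sqrt t)$. Then $\mathbb E\rho_t\le2^{15}\,\mathbb E[\rho_t\wedge R_0]$.*

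*Proof.* Write $K=K(t)$ and $E_k=\{K\ge k\}=\{t_{k-1}\le t\}$. Define
$$
p_k=\mathbb P(E_k),\qquad Y_k=\mathbb E[r_k^2\mathbf 1_{E_k}],\qquad Q_k=\sum_{i\le k}W_ip_i .
$$

**Step 1: a drift inequality.** The event $E_{k+1}\subseteq E_k$ is determined before stage $k$ is run, and it implies $n_k\le t$. Suppose it occurs.

If $r_k\ge2R_0$, then $s(r_k/2)\le\theta L/\sqrt{n_k}$, so Lemma 3(i) applies. A pass at most quadruples the radius and a failure halves it. The conditional mean of $r_{k+1}^2$ is therefore at most $(\frac{16}{64}+\frac14)r_k^2=r_k^2/2$. If instead $r_k<2R_0$, then $r_{k+1}\le8R_0$. Combining the two cases,
$$
Y_{k+1}\le Y_k/2+64R_0^2\,p_{k+1}.
$$
Multiply by $W_{k+1}=2W_k$ and iterate from $Y_1=\varepsilon^2$ and $p_1=1$. This gives $W_kY_k\le64R_0^2Q_k$.

**Step 2: closing the recursion.** On $E_{k+1}$ we have $r_k\ge W_k/t$, so $p_{k+1}\le t^2Y_k/W_k^2$. Consequently,
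$$
Q_{k+1}\le Q_k\big(1+128(R_0t/W_k)^2\big).
$$
Let $k_0$ be the first index with $W_{k_0}\ge16R_0t$, so that $W_{k_0}\le32R_0t$. Then $Q_\infty\le e^{2/3}Q_{k_0}\le2Q_{k_0}$. Since $Q_k=\mathbb E\sum_{i\le k\wedge K}W_i$, we obtain
$$
\mathbb EW_K\le Q_\infty\le2Q_{k_0}\le4\,\mathbb E[W_K\wedge32R_0t].
$$
Multiplying by $256/t$ yields $\mathbb E\rho_t\le4\,\mathbb E[\rho_t\wedge2^{13}R_0]\le2^{15}\,\mathbb E[\rho_t\wedge R_0]$. ∎

### A.3 Proof of Part II

**Lemma 5.** *Let $\varepsilon\le R\le R(\lambda)$ and $t\ge600a^2N(\lambda,R)$. Then*
$$
\mathbb P(\rho_t<x)\le\exp\Big(-\frac{t\,s(x)^2}{2016\,G^2}\Big)\qquad\text{for all }x\in(\varepsilon,R), \tag{11}
$$
*and $\mathbb E\varphi(\rho_t\wedge R)\le\varphi(R)+\lambda R/2$.*

*Proof.* Fix $x$, and let $k$ be the largest index with $W_k<xt/256$. If there is none, the probability in (11) is zero. Otherwise $\{\rho_t<x\}=\{t_k>t\}$.

**Step 1: a deterministic budget for each stage.** Let $x_j=2^{-j}x$ for $0\le j\le J$, where $J$ is chosen so that $x_J\in(\varepsilon,2\varepsilon]$. Put $\sigma_j=s(x_j)$, so that $\sigma_J\ge\dots\ge\sigma_0>\lambda$. For $j\ge1$ we have $\lambda<s\le\sigma_j$ on $[x_j,x_{j-1}]$. Hence
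$$
\sum_{j=0}^J\sigma_j^{-2}\le\lambda^{-2}+\frac1{\log2}\int_\varepsilon^x\frac{dr}{r\,s(r)^2}\le\frac52N(\lambda,R).
$$
The numbers $V_j=a^2x_j/(2\sigma_j^2)$ decrease in $j$. For each $i\le k$, define a budget $m_i$ as follows.

- If $W_i<V_J$, set $m_i=W_i/\varepsilon$.
- Otherwise, let $j(i)$ be the smallest $j$ with $V_j\le W_i$, and set $m_i=2W_i/x_{j(i)}$. Then $m_i\ge a^2/\sigma_{j(i)}^2$.

In both cases $m_i\ge1$. We sum the budgets in groups, using the fact that $W_i$ doubles at each stage.

- The indices of the first kind contribute at most $2V_J/\varepsilon\le2a^2/\sigma_J^2$.
- Those with $j(i)=j\ge1$ have $W_i<V_{j-1}$ and contribute at most $4V_{j-1}/x_j=4a^2/\sigma_{j-1}^2$.
- Those with $j(i)=0$ contribute at most $4W_k/x\le t/64$.

Therefore
$$
M:=\sum_{i\le k}m_i\le\frac t{64}+10a^2N(\lambda,R)\le\frac t{30}. \tag{12}
$$

**Step 2: charging time to failed stages.** The update rule gives
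$$
n_{i+1}\le\frac{n_i+1}2+\frac72\,n_i\mathbf 1\{\text{stage }i\text{ fails}\}.
$$
Summing over $i<k$ and using $t_{k-1}\le t_k-1$, we get $t_k\le k+7\sum_{i<k}n_i\mathbf 1\{\text{stage }i\text{ fails}\}$. Let $X_i=n_i\mathbf 1\{\text{stage }i\text{ fails and }n_i>m_i\}$. Since $k\le M$,
$$
t_k\le8M+7\sum_{i\le k}X_i. \tag{13}
$$

**Step 3: stages over budget rarely fail.** Put $\gamma=\sigma_0^2/(144G^2)$, and condition on the history before stage $i$. If $n_i\le m_i$, then $X_i=0$. This covers every index of the first kind, because $r_i\ge\varepsilon$.

Otherwise, write $j=j(i)$. Then $2r_i=2W_i/n_i<x_j$ and $\sigma_j\sqrt{n_i}\ge a$, so Lemma 3(ii) applies with $\sigma=\sigma_j$. Using $e^z-1\le ze^z$, the conditional mean of $e^{\gamma X_i}$ is at most
$$
1+\gamma n_i\,e^{\gamma n_i-n_i\sigma_j^2/(72G^2)}\le1+\gamma n_i\,e^{-n_i\sigma_j^2/(144G^2)}\le1+\gamma\,\frac{144G^2}{\sigma_j^2}\le e^{\gamma m_i}.
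$$
The last step uses $a\ge12G$. It follows that $\mathbb E\exp(\gamma\sum_{i\le k}X_i)\le e^{\gamma M}$.

By Markov's inequality, $\sum_{i\le k}X_i\le M+t/14$ except with probability $e^{-\gamma t/14}$. On this event, (12) and (13) give $t_k\le15M+t/2\le t$. This proves (11).

**Step 4: integrating the tail.** By (8), (11) and $e^{-z}\le1/z$,
$$
\mathbb E\varphi(\rho_t\wedge R)-\varphi(R)=\int_\varepsilon^Rs(x)\,\mathbb P(\rho_t<x)\,dx\le\frac{2016\,G^2R}{t\lambda}\le\frac{\lambda R}2,
$$
where we used $s(x)>\lambda$ and $t\ge600a^2/\lambda^2$. ∎

### A.4 Proof of Theorem 1

If $R>R(\lambda)$, replacing $R$ by $R(\lambda)$ leaves $N(\lambda,R)$ unchanged and does not increase $\varphi(R)+\lambda R$. So assume $R\le R(\lambda)$.

Since $T_1\ge T/3$ and $a\le5\theta L$, the hypothesis gives $T_1\ge600a^2N(\lambda,R)$. In particular, $\lambda_0:=\theta L/\sqrt{T_1}\le\lambda/2$, and hence $R_0:=R(\lambda_0)\ge R$.

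Let $h(r)=\varphi(r)+\lambda_0r$. Lemmas 2 and 4, together with $T_2\ge\alpha T_1$ and the choice of $\theta$, give
$$
\mathbb Ef(w_T)\le\mathbb E\varphi(\rho)+\frac{2^{17}L}{\sqrt{\alpha T_1}}\,\mathbb E[\rho\wedge R_0]\le\mathbb Eh(\rho\wedge R_0).
$$
The function $h$ is nonincreasing on $[\varepsilon,R_0]$. By Lemma 5,
$$
\mathbb Eh(\rho\wedge R_0)\le\mathbb Eh(\rho\wedge R)\le\mathbb E\varphi(\rho\wedge R)+\frac{\lambda R}2\le\varphi(R)+\lambda R. \qquad∎
$$

## B Amortization (proof of Corollary 1)

Let $\bar R=R(L/\sqrt T)$ and fix $y>0$. Suppose that $2\le t\le T$ and $(\kappa_t-C_\alpha)/t>y$. Then $\mathbb Ef(w_t)>\Psi(\lambda)$ for $\lambda=L\sqrt{C_\alpha/t+y}$, where $w_t$ is the output for horizon $t$. Theorem 1 forces $t<C_\alpha L^2N(\lambda)$.

Since $t\ge C_\alpha L^2/\lambda^2$, the maximum in (3) must be attained by the integral. Moreover $\lambda\ge L\max\{\sqrt y,1/\sqrt T\}$. Hence
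$$
t<C_\alpha L^2\int_\varepsilon^{\bar R}\frac{\mathbf 1\{s(r)^2>L^2y\}}{s(r)^2}\,\frac{dr}r .
$$
The right-hand side does not depend on $t$, so it also bounds the number of such $t$. Integrating over $y$ gives
$$
\sum_{t=2}^T\frac{\kappa_t-C_\alpha}t\le C_\alpha L^2\int_\varepsilon^{\bar R}\frac{s(r)^2/L^2}{s(r)^2}\,\frac{dr}r=C_\alpha\log\frac{\bar R}\varepsilon .
$$
The second claim follows from $\bar R\le\varepsilon+(f(0)-f^*)\sqrt T/L$. ∎

## C Lower bound (proof of Theorem 2)

We use biased-coin oracles, as Carmon and Hinder (2024) do, and the change of measure familiar from bandit lower bounds (Kaufmann et al., 2016). Each radius at which the profile might stop gives one constraint on where the algorithm queries. Together these constraints yield the integral.

Let $R\ge32\varepsilon$. Let $\chi$ be convex and $G$-Lipschitz on $[0,R]$, with $\sigma(r):=-\chi'_+(r)\ge2\lambda$ on $[0,R)$. For $b\in[\varepsilon,R]$, define
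$$
f_b(w)=\begin{cases}\chi(0)-Gw,&w<0,\\ \chi(w),&0\le w\le b,\\ \chi(b)+2\lambda(w-b),&w>b.\end{cases}
$$
This function is convex and has profile $\chi(r\wedge b)$. In particular, $\Psi_{f_b}(\lambda)\le\min f_b+\lambda b$. Its oracle returns $\pm G$, with mean equal to the right derivative of $f_b$.

**Lemma 6.** *Suppose an algorithm with at most $T$ queries has expected excess loss at most $\lambda b$ on $f_b$, for every $b\in[\varepsilon,R]$. Then*
$$
T\ge\frac{G^2}{16}\int_\varepsilon^{R/32}\frac{dr}{r\,\sigma(r)^2}.
$$

*Proof.* Let $\mathbb P_b$ be the law of the interaction and output on $f_b$, and let $E=\{\hat w>R/4\}$. Fix $b\in[\varepsilon,R/32]$.

Outside $E$, the excess loss on $f_R$ is at least $3\lambda R/2$. On $E$, the excess loss on $f_b$ is at least $\lambda R/4$. Markov's inequality gives $\mathbb P_R(E)\ge1/3$ and $\mathbb P_b(E)\le4b/R$. By the data processing inequality,
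$$
\mathrm{KL}(\mathbb P_R\,\|\,\mathbb P_b)\ge\frac13\log\frac R{4b}-\log2=\frac13\log\frac R{32b}.
$$

The two oracles differ only at points $w\in[b,R)$, where their means are $-\sigma(w)$ and $2\lambda$. Bounding KL divergence by $\chi^2$ divergence, one such query contributes at most
$$
\frac{(\sigma(w)+2\lambda)^2}{G^2-4\lambda^2}\le\frac{16\,\sigma(w)^2}{3G^2}.
$$
Let $\nu(A)$ be the expected number of queries in $A$ under $\mathbb P_R$. The chain rule for KL divergence yields
$$
\int_{[b,R)}\sigma^2\,d\nu\ge\frac{G^2}{16}\int_b^{R/32}\frac{dr}r\qquad\text{for all }b\in[\varepsilon,R/32].
$$
Thus, on $[\varepsilon,R)$, every upper tail of the measure $\sigma^2d\nu$ is at least the corresponding tail of $\frac{G^2}{16}\mathbf 1\{r\le R/32\}\,dr/r$. By the layer-cake formula, the same ordering holds for integrals of nonnegative nondecreasing functions. Apply this to $\sigma^{-2}$ and use $\nu(\mathbb R)\le T$. ∎

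To prove Theorem 2, we apply Lemma 6 twice.

First take $R=64\varepsilon$. Let $\chi$ equal $\varphi$ on $[0,\varepsilon]$ and continue with slope $-2\lambda$. It is convex because $s(\varepsilon)>2\lambda$, and every $f_b$ lies in $\mathcal C(\varphi)$. Hence
$$
T\ge\frac{G^2\log2}{64\lambda^2}\ge\frac{G^2}{96\lambda^2}. \tag{14}
$$

Next take $R=R(2\lambda)$ and $\chi=\varphi$. Again every $f_b$ lies in $\mathcal C(\varphi)$. Lemma 6 controls the integral over $[\varepsilon,R/32]$ when this interval is nonempty, and $s>2\lambda$ on the rest of $[\varepsilon,R)$. Therefore
$$
G^2\int_\varepsilon^{R(2\lambda)}\frac{dr}{r\,s(r)^2}\le16T+\frac{G^2\log32}{4\lambda^2}\le96T,
$$
where the last step uses the first inequality in (14). Together with (14), this gives $G^2N(2\lambda)\le96T$. ∎

## D WSqD with a transferred scale (proof of Theorem 3)

Rescale $f$ so that $G=1$. The symbol $\lesssim$ hides numerical constants. Condition on the pilot, and abbreviate $\rho_{t\wedge T_1}$ to $\rho_t$. Put $\eta_t=\rho_t\zeta_t$ and $q=\lceil T_1/2\rceil$, so that $\max\{8,T/6\}\le q\le T/2$. By (8),
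$$
\rho_k\le2\rho_t\qquad(q\le k\le t\le T). \tag{15}
$$
Let $u$ minimize $f$ on the ball of radius $\rho_q$. Set $\Delta=f(u)-f^*$ and $H=\rho_{T_1}+\sqrt T\Delta$.

**Step 1: one update.** Let $t\ge8$, and let $z$ be determined before the query at $x_t$. Expand the square in (7), using $2\langle x_t,x_t-z\rangle=\|x_t\|^2+\|x_t-z\|^2-\|z\|^2$ and $4\zeta_t^2\le1/2$. This gives
$$
\mathbb E\|x_{t+1}-z\|^2\le(1-4\zeta_t^2)\,\mathbb E\|x_t-z\|^2-2\eta_t\mathbb E[f(x_t)-f(z)]+4\zeta_t^2\,\mathbb E\|z\|^2+2\eta_t^2. \tag{16}
$$

**Step 2: weight decay controls the iterates.** Let $d_t=\mathbb E\|x_t-u\|^2-\|u\|^2$. Then $d_8=0$, and (16) gives
$$
d_{t+1}\le(1-4\zeta_t^2)d_t+2\eta_t\Delta+2\eta_t^2.
$$
We claim that $d_t\le\rho_t^2+\rho_t\sqrt t\,\Delta$ for $8\le t\le T_1$. If this holds at some $t<T_1$, then $d_{t+1}\le(1-2/t)(\rho_t^2+\rho_t\sqrt t\,\Delta)$. Since $\rho_{t+1}\ge(1-1/t)\rho_t$ by (8), the claim holds at $t+1$.

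The remaining steps increase this bound by at most $T\big(2\rho_{T_1}\Delta/\sqrt{T_1}+2\rho_{T_1}^2/T_1\big)\lesssim\rho_{T_1}H$. With (15), we conclude that
$$
\|u\|^2+\mathbb E\|x_k\|^2\lesssim\rho_tH\qquad(q\le k\le t\le T).
$$

**Step 3: the last iterate.** Sum (16) with $z=u$ and with $z=x_k$. By Step 2, Lemma 1 applies on the indices $q,\dots,T$, with $y_t=\mathbb Ef(x_t)$, reference value $f(u)$, $D\lesssim\rho_qH$ and $e_t\lesssim\zeta_t^2\rho_tH$.

Let $\Gamma_k=\sum_{i=k}^T\zeta_i$. By (15), $\sum_{i=k}^T\eta_i\ge\rho_t\Gamma_k/2$ whenever $k\ge t\ge q$. Hence
$$
\mathbb Ef(x_T)-f(u)\lesssim H\bigg(\frac1{\Gamma_q}+\sum_{t=q}^T\frac{\zeta_t^2}{\Gamma_{(t+1)\wedge T}}\bigg).
$$
For $q\le t\le T_1$ we have $\zeta_t^2\le2/T_1$ and $\Gamma_{t+1}\ge(T-t)/(2\sqrt{T_1})$. These terms sum to at most $4(1+\log(1/\alpha))/\sqrt{T_1}$, and $\Gamma_q\gtrsim\sqrt T$. By (10), the cooldown terms sum to at most $4/\sqrt{T_1}$. Therefore
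$$
\mathbb Ef(x_T)-f^*\lesssim\log(1/\alpha)\big(\Delta+\rho_{T_1}/\sqrt{T_1}\big).
$$

**Step 4: averaging over the pilot.** For $C$ large enough, $q\ge600a^2N(\lambda)$. Lemma 5 then gives
$$
\mathbb E\Delta\le\mathbb E\varphi(\rho_q\wedge R(\lambda))-f^*\le\Psi(\lambda)-f^*.
$$
Moreover, $\lambda_0=7L/\sqrt{T_1}\le\lambda$, so Lemma 4 gives
$$
\mathbb E\rho_{T_1}/\sqrt{T_1}\lesssim\lambda_0R(\lambda_0)\le\Psi(\lambda_0)-f^*\le\Psi(\lambda)-f^*.
$$
Substituting these two bounds into Step 3 completes the proof. ∎
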